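# The Minimax Signal Strength for Variable Selection in Global Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression relates a response in a metric space to Euclidean predictors. We ask how strong the effect of a predictor must be for exact variable selection, when the regression function depends on at most $s$ of $p$ predictors and $p$ may far exceed the sample size $n$. In linear regression, a squared effect of order $(\log p)/n$ suffices. We show that for global Fréchet regression the threshold is $\sqrt s/n$, up to logarithmic factors. The upper bound holds in every compact metric space of finite dimension. It assumes a well-conditioned sub-Gaussian design and quadratic growth of the Fréchet objective, but no ellipticity, irrepresentable condition, smoothness or Hilbert embedding. It is attained by a selector that solves polynomially many convex programs. The matching lower bound holds already on the two-dimensional sphere, for $n\ge s^{5/2}$, with a correctly specified model and a known design. We also estimate the regression function at the sparse linear rate $s/n$, up to logarithmic factors.

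**Key words:** Curvature, High-dimensional predictors, Important predictors, Metric space valued data, Semidefinite programming, Support recovery.

## 1 Introduction

### 1.1 Background and Motivation

Petersen and Müller (2019) extended linear regression to responses in a metric space by writing the fitted value as a weighted Fréchet mean. Tucker, Wu and Müller (2023) posed the problem of selecting predictors in this model, which has no coefficient vector to penalize. Their Fréchet ridge selection operator builds on Wu (2021), and Coulter et al. (2024) made it fast for distributional responses. Its theory is asymptotic in $n$ with $p$ fixed. It uses a linearity condition on the design, Condition [A] of Tucker et al. (2023), and three further conditions that were verified for the linear model. Tucker et al. (2023) point to large $p$ as a main use of such methods.

Later work has moved toward large $p$ in several ways. Yang et al. (2025) regress a difference of squared distances on the predictors and prove exact selection in an additive model. They assume $p=o(\sqrt n)$, finitely many active predictors, signals bounded away from zero, an irrepresentable condition, and an active set that is the same for every reference point in the response space. Tian et al. (2025) and Xu et al. (2026) allow much larger $p$, but screen predictors by marginal or factor-adjusted marginal effects. Weng et al. (2024) and Liu et al. (2026) study the whole conditional distribution through sufficient dimension reduction. Song et al. (2026) test partial effects in fixed dimension. To our knowledge, the signal strength needed for exact selection in global Fréchet regression has not been determined.

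For Gaussian linear regression, squared coefficients of order $(\log p)/n$ are enough once $n$ exceeds a multiple of $s\log p$ (Wainwright 2009). One might expect the same of a model designed to imitate linear regression. We prove that the correct order is instead
$$\frac{\sqrt s}{n},\qquad\text{up to powers of }\log(np).$$
Theorem 3 attains this order in general metric spaces, and Theorem 4 shows that it cannot be improved on the sphere.

The factor $\sqrt s$ has a geometric source. On a curved space, a predictor that changes the dispersion of the response also changes the Hessian of the Fréchet function. This can leave the mean fixed while the other predictors move it along one geodesic, yet move the mean as soon as they push it off that geodesic. To decide whether one predictor matters, one must then detect the combined transverse effect of about $s$ others.

The upper bound faces two obstacles. Sparsity of the regression function does not make the linear regressions of squared distances sparse. Also, effects of squared size $\sqrt s/n$ lie below the squared error $s/n$ with which the regression function can be estimated. We overcome the first obstacle with a concave potential hidden in the model. We overcome the second by certifying which objects are values of the regression function, without estimating where those values are taken.

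Section 1.2 fixes notation, and Section 2 gives the conditions and the structure of the model. Section 3 constructs a sparse estimator of the regression function. Section 4 presents the selector, its consistency and its optimality. Section 5 discusses limitations. All proofs are in the appendix.

### 1.2 Preliminaries

Let $(\Omega,d)$ be a compact metric space of diameter at most $D$, and let $\mathcal X=[-1,1]^p$. We observe $3n$ independent copies of $(X,Y)\in\mathcal X\times\Omega$, split into three folds of size $n$. The average over fold $a$ is written $E_a$. For $x\in\mathbb R^p$ put $\tilde x=(1,x^T)^T$, with coordinates indexed by $0,\dots,p$. Statements such as $j\notin\mathcal I$ refer to indices in $\{1,\dots,p\}$.

With $\mu=EX$ and $\Sigma=\operatorname{cov}(X)$, define
$$M(\omega,x)=E\big[\{1+(x-\mu)^T\Sigma^{-1}(X-\mu)\}\,d^2(Y,\omega)\big],\qquad L(x)=\arg\min_{\omega\in\Omega}M(\omega,x).$$
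The global Fréchet regression model states that $L(x)$ equals the conditional Fréchet mean $m_\oplus(x)=\arg\min_\omega E\{d^2(Y,\omega)\mid X=x\}$. Our upper bounds concern $L$ and do not require the model to be correct. Our lower bound uses only correctly specified models.

## 2 Global Fréchet Regression

### 2.1 Conditions

Let $\Gamma=E\tilde X\tilde X^T$. The weight in $M$ equals $\tilde x^T\Gamma^{-1}\tilde X$, so
$$M(\omega,x)=\tilde x^T\beta(\omega),\qquad \beta(\omega)=\Gamma^{-1}E\{\tilde X d^2(Y,\omega)\}.$$

**Condition [X]:** $\Gamma\succeq\kappa \mathbf I$ for some $\kappa>0$, and $\|v^T\tilde X\|_{\psi_2}\le K\|v\|_2$ for all $v$.

Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. For centered predictors, this is the usual well-conditioned sub-Gaussian design. The matrix $\Gamma$ is unknown.

**Condition [Q]:** There is $\gamma>0$ such that, for all $x\in\mathcal X$ and $\omega\in\Omega$,
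$$\mathcal E(\omega,x):=M(\omega,x)-M(L(x),x)\ge\gamma\, d^2(\omega,L(x)).$$

This is a global form, with exponent two, of the growth condition of Petersen and Müller (2019). If $\Omega$ is a compact convex subset of a Hilbert space, then $L(x)$ is a metric projection and [Q] holds with $\gamma=1$ for every distribution. The proof of Theorem 4 verifies [Q] for a family of spherical models.

### 2.2 Important Predictors

Fix $r\in(0,1)$, and put $r_1=(1+r)/2$ and $\eta=1-r_1$. Let $U$ be uniform on $[-r,r]^p$. Let $U^{(j)}$ be $U$ with its $j$th coordinate redrawn independently.

**Definition 1.** *The important predictor set $\mathcal I$ consists of the $j$ such that $L(x)\ne L(x')$ for some $x,x'\in\mathcal X$ that differ only in coordinate $j$. The squared effect of predictor $j$ is*
$$\theta_j^2=E\,d^2\big(L(U),L(U^{(j)})\big).$$

This is the metric version of the total effect used in sensitivity analysis (Jansen 1999). If $L(x)=b_0+x^Tb$ is real valued, then $\theta_j^2=2r^2b_j^2/3$. A lower bound on $\theta_j$ is therefore the usual minimum signal condition. The vector $U$ only calibrates effects, and the design need not be uniform.

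Tucker et al. (2023) define importance through conditional independence. They then require, in their Condition [B], that removing an important predictor changes the regression function. Definition 1 works with the regression function directly, so unimportant predictors may still affect the dispersion of $Y$.

### 2.3 A Concave Potential

The function $\varphi(x)=\min_\omega\tilde x^T\beta(\omega)$ is concave, and $(\beta_j(L(x)))_{j\ge1}$ is a supergradient at $x$. The following consequences use no smoothness of $\Omega$.

**Lemma 1.** *Assume Conditions [X] and [Q].*

*(a) For $x,x'\in\mathcal X$, $\ 2\gamma d^2(L(x),L(x'))\le(\tilde x-\tilde x')^T\{\beta(L(x'))-\beta(L(x))\}$.*

*(b) For $j\notin\mathcal I$, the function $\beta_j(L(\cdot))$ is a constant $c_j$ on $\mathcal X$.*

*(c) For $\omega\in\Omega$ and $x\in[-r_1,r_1]^p$,*
$$t(\omega):=\sum_{j\notin\mathcal I}|\beta_j(\omega)-c_j|\le\mathcal E(\omega,x)/\eta .$$

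*(d) For every $j$, $\ E\{U_j\beta_j(L(U))\}\le-\gamma\theta_j^2$.*

Away from the range of $L$, all $p$ functions $\beta_j$ may vary. Part (c) says that the total contribution of the unimportant predictors at $\omega$ is controlled by the margin by which $\omega$ fails to be optimal. This inequality takes the place of a linearity condition on the design.

## 3 Lasso Fréchet Regression

Let $s\ge|\mathcal I|$ be a known positive integer. Let $\mathcal N$ be a $1/(np)$-net of $\Omega$ with $N$ points, and put
$$\ell=\lceil\log(npN)\rceil,\qquad \bar s=s+\ell,\qquad \lambda=C_0\sqrt{\ell/n},\qquad \Delta^2=\bar s\ell^2/n .$$
We say that $\Omega$ has finite dimension if its covering numbers grow at most polynomially in the inverse radius. In that case $N$ can be taken polynomial in $np$, and $\ell=O(\log(np))$.

The constants $C_0,\dots,C_4$ below are chosen in this order. Each is sufficiently large in terms of $D,K,\kappa,\gamma,r$ and its predecessors. No other feature of $\Omega$ enters them.

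For a pair $e=(\omega,\omega')\in\mathcal N^2$, define
$$d_e=d(\omega,\omega')+\lambda,\qquad Z_e=\frac{d^2(Y,\omega)-d^2(Y,\omega')}{d_e},\qquad g_e=\frac{\beta(\omega)-\beta(\omega')}{d_e}.$$
Then $|Z_e|\le2D$, and $g_e$ is the population least squares coefficient of $Z_e$ on $\tilde X$. For an index set $J\ni0$, consider the lasso (Tibshirani 1996)
$$\min_b\ \tfrac12E_a(Z_e-\tilde X^Tb)^2+2\lambda\sum_{j\notin J}|b_j|. \tag{1}$$
Let $\hat g_e$ be any solution with $a=1$ and $J=\{0\}$, and set
$$\hat L(x)=\arg\min_{\omega\in\mathcal N}\ \max_{\omega'\in\mathcal N}\ \tilde x^T\hat g_{(\omega,\omega')}.$$
Ties are broken by a fixed order throughout. Differences of squared distances are also the responses in Yang et al. (2025), and estimation by pairwise comparisons follows an idea developed by Birgé (2006), among others.

**Theorem 1.** *Assume Conditions [X] and [Q] and $n\ge C_4\bar s\ell$. With probability at least $1-1/n$,*
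$$E_V\,d^2\big(\hat L(V),L(V)\big)\le C\,\bar s\ell^2/n$$
*for every random vector $V\in[-r_1,r_1]^p$ that is independent of the data and satisfies the sub-Gaussian bound in [X].*

Up to logarithmic factors, this is the minimax rate of sparse linear regression (Raskutti et al. 2011). It holds although the vectors $g_e$ need not be sparse.

## 4 Variable Selection for Global Fréchet Regression

### 4.1 Proposed Selector

Put
$$\varepsilon^2=C_2\,\bar s^{1/2}\ell^{5/2}/n .$$

**Step 1: screening.** Start from $S=\emptyset$ and repeat the following round. Simulate $(np)^2$ independent copies of $U$. For each copy, define $V$ and $V^0$ by
$$V_j=V_j^0=U_j\quad(j\in S),\qquad V_j=(r_1/r)U_j,\quad V_j^0=0\quad(j\notin S).$$
Let $e=(\hat L(V^0),\hat L(V))$ and $\hat b=(d_e\hat g_{e,j})_{j\notin S}$. Put $H=\max_k\sqrt k\,|\hat b|_{(k)}$, where $|\hat b|_{(k)}$ is the $k$th largest absolute entry and an empty maximum is zero.

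If some copy has $H\ge C_1\Delta^2$, take the first such copy and a maximizing $k$. Add the indices of its $k$ largest absolute entries to $S$ and begin a new round. Otherwise stop, and put $S_0=S\cup\{0\}$.

**Step 2: certifying values of $L$.** For each $\omega\in\mathcal N$, form the random vector
$$\zeta=\big((Z_{(\omega,\omega')})_{\omega'\in\mathcal N},\,-1,\,-X,\,X\big)\in\mathbb R^m,\qquad m=N+2p+1 .$$
Partition $z\in\mathbb R^m$ accordingly as $z=(u,b_0,b^+,b^-)$. Let $A_a=E_a(\tilde X\zeta^T)$, and let $B_a$ consist of its rows in $S_0$. Define the polyhedral cone
$$\mathcal C=\big\{z\ge0:\ \ b_0-r_1\mathbf 1^T(b^++b^-)\ge\varepsilon\mathbf 1^Tu,\ \ \|A_1z\|_\infty\le\lambda\mathbf 1^Tz\big\}.$$
Discard $\omega$ if there is a symmetric $m\times m$ matrix $W$ such that
$$W\succeq0,\quad \mathbf 1^TW\mathbf 1=1,\quad\text{every column of }W\text{ lies in }\mathcal C,\quad \operatorname{tr}(B_2WB_3^T)\le|S_0|^{1/2}\lambda^2. \tag{2}$$
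Let $\hat\Omega$ be the set of points that are not discarded.

**Step 3: refitting and thresholding.** Let $\check g_e$ solve (1) with $a=2$ and $J=S_0$. The selected set is
$$\hat{\mathcal I}=\big\{j\ge1:\ |\check g_{e,j}|>C_3\varepsilon\text{ for some }e=(\omega,\omega')\in\hat\Omega^2\text{ with }d(\omega,\omega')\ge\varepsilon\big\}.$$

Step 2 has the following interpretation. If $\omega$ is far from optimal at every $x\in[-r_1,r_1]^p$, then a single mixture $u$ of competitors beats it on that whole box. The first inequality in $\mathcal C$ expresses this for a candidate coefficient vector $b=(b_0,b^+-b^-)$. The remaining constraints check that the residual $z^T\zeta$ is uncorrelated with the predictors, first coordinatewise and then through a cross-fitted sum of squares over $S_0$. That sum has noise of order $\sqrt s\,\lambda^2$, which produces the rate.

Dual certificates for noisy linear systems appear in Zhu (2018) and Gangrade et al. (2024). Replacing $zz^T$ by $W$ is the lifting of Lovász and Schrijver (1991), and it makes (2) a semidefinite feasibility problem. The number and size of all the convex programs are polynomial in $n$, $p$ and $N$.

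### 4.2 Selection Consistency

The screening step needs no minimum signal condition.

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-1/n$,*
$$|S|\le\tfrac43|\mathcal I|\qquad\text{and}\qquad\sum_{j\notin S}\theta_j^2\le C\,\bar s\ell^3/n .$$

For exact selection we assume
$$n\ge C_4(\bar s\ell)^{3/2}\qquad\text{and}\qquad\min_{j\in\mathcal I}\theta_j^2\ \ge\ C_4\,\frac{\bar s^{1/2}\ell^{5/2}}{n}. \tag{3}$$

Let $\omega_x$ be the net point nearest to $L(x)$. Call $\omega$ *heavy* if its cell $\mathcal K_\omega=\{x\in[-r,r]^p:\omega_x=\omega\}$ satisfies $P(U\in\mathcal K_\omega)\ge e^{-\ell}$.

The main difficulty is to show that Step 2 does not discard a heavy point by fitting noise, since it searches over a high-dimensional set of certificates. The errors of all false certificates turn out to lie in one cone, and the next lemma shows that this cone is small. Write $w(T)=E\sup_{h\in T}h^TG$ for the Gaussian width of $T$, where $G$ is standard normal.

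**Lemma 2.** *Let $\omega$ be heavy and $\mathcal H=\{h:\tilde x^Th\le0\text{ for all }x\in\mathcal K_\omega\}$. Then $x^*=E(U\mid U\in\mathcal K_\omega)$ satisfies $\|x^*\|_2\le\sqrt{2\ell}$. Moreover,*
$$\sum_{j\notin\mathcal I}|h_j|\le C\sqrt\ell\,\|h\|_2\quad(h\in\mathcal H),\qquad w\big(\{h\in\mathcal H:\|h\|_2\le1\}\big)\le C\ell .$$

The width bound adapts to the cube an argument of Chandrasekaran et al. (2012), who bound the width of a cone by the spherical volume of its polar.

**Proposition 1.** *Assume Conditions [X] and [Q] and (3). With probability at least $1-1/n$, the set $\hat\Omega$ contains every heavy point, and $t(\omega)\le C\varepsilon^2$ for every $\omega\in\hat\Omega$.*

This leads to the main result.

**Theorem 3.** *Assume Conditions [X] and [Q], $|\mathcal I|\le s$, and (3). Then*
$$P(\hat{\mathcal I}=\mathcal I)\ge1-1/n .$$

### 4.3 Optimality

The factor $\sqrt s$ cannot be removed by any selector, whatever its computational cost.

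**Theorem 4.** *Let $\Omega$ be the unit sphere $\mathcal S^2$ with the geodesic distance. Let $4\le s\le p$ and $n\ge s^{5/2}$. In each of the two cases below there is a finite family of distributions, all with the same design, with the following properties. Conditions [X] and [Q] hold with absolute constants, $m_\oplus=L$ on $\mathcal X$, $|\mathcal I|\le s$, and*
$$\min_{j\in\mathcal I}\theta_j^2\ge c\sqrt s/n,$$
*where $c>0$ depends only on $r$. Every selector has $P(\hat{\mathcal I}\ne\mathcal I)\ge1/3$ for some member of the family.*

*(i) The predictors are independent and uniform on $[-1,1]$.*

*(ii) The predictors are uncorrelated, and $\mathcal I$ is also the smallest set such that $Y\perp\!\!\!\perp X_{\mathcal I^c}\mid X_{\mathcal I}$.*

On the sphere $\ell\asymp\log(np)$. For sample sizes covered by both theorems, the minimax threshold for $\min_{j\in\mathcal I}\theta_j^2$ therefore lies between
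$$c\,\frac{\sqrt s}{n}\qquad\text{and}\qquad C\,\frac{\sqrt{s+\log(np)}\,\log^{5/2}(np)}{n}.$$

Condition [A] of Tucker et al. (2023) includes the requirement
$$E\big[\{\Sigma^{-1}(X-\mu)\}_j\mid X_{\mathcal I}\big]=0\qquad(j\notin\mathcal I). \tag{4}$$
Case (i) of Theorem 4 satisfies Condition [A], and case (ii) satisfies their definition of importance. When both properties hold, the factor $\sqrt s$ disappears.

**Proposition 2.** *Assume Conditions [X] and [Q], (4), $Y\perp\!\!\!\perp X_{\mathcal I^c}\mid X_{\mathcal I}$ and $n\ge\ell$. Suppose $\Gamma$ is known. If $\min_{j\in\mathcal I}\theta_j^2\ge C\ell/n$, then with probability at least $1-1/n$,*
$$\mathcal I=\big\{j\ge1:\ \max_e|\{\Gamma^{-1}E_1(\tilde XZ_e)\}_j|>\lambda\big\}.$$

Thus, with a known design and up to logarithmic factors, squared effects of order $1/n$ suffice under the two assumptions together. Dropping either one raises the threshold to $\sqrt s/n$, and dropping both raises it no further.

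## 5 Concluding Remarks

Under Conditions [X] and [Q], sparsity of the regression function alone permits high-dimensional global Fréchet regression. Estimation is possible at the linear-model rate, while exact selection costs an additional factor $\sqrt s$ in squared signal strength.

Several limitations remain. The logarithmic factors are not optimized, and the lower bound is proved for $n\ge s^{5/2}$, whereas the upper bound needs only $n$ of order $s^{3/2}$ up to logarithms. The tuning uses $s$ and the constants in the conditions. Condition [Q] and sparsity are required on a box slightly larger than the one on which effects are measured.

The net also makes the computation exponential in the dimension of $\Omega$, so the selector establishes what is attainable and is not proposed as a routine tool. The theorems cover quantile functions on a finite grid, but they are uninformative for the full Wasserstein space, whose entropy is too large.

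## Appendix

Generic constants $C,c>0$ depend on $D,K,\kappa,\gamma,r$. They may depend on $C_0$, and on $C_1$ once it has been fixed in the proof of Theorem 2. They never depend on $C_2,C_3,C_4$. We enlarge $K\ge1$ so that the sub-Gaussian bound in [X] also holds for all vectors with independent centered coordinates in $[-1,1]$.

Least squares projection gives $\|\Gamma^{-1}E(\tilde XZ)\|_2\le\kappa^{-1/2}(EZ^2)^{1/2}$. Hence, for $C_0$ large,
$$\|\beta(\omega)-\beta(\omega')\|_2\le Cd(\omega,\omega'),\quad\|g_e\|_2\le C,\quad\mathcal E(\omega_x,x)\le\lambda^2,\quad d(\omega_x,L(x))\le1/n\le\lambda. \tag{5}$$

We use three standard probability bounds; see Vershynin (2018). Each application fails with probability at most $2e^{-10\ell}$.

**(P1)** If $F$ and $G$ have sub-Gaussian norms bounded in terms of $D,K,\kappa$, then $|(E_a-E)FG|\le\lambda$. This is Bernstein's inequality, with $C_0$ large and $n\ge\ell$.

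**(P2)** For a given integer $1\le k\le n/\ell$, put $|v|_k=\|v\|_2+\|v\|_1/\sqrt k$ and $\hat\Gamma=E_a\tilde X\tilde X^T$. Then
$$|v^T(\hat\Gamma-\Gamma)h|\le C\sqrt{k\ell/n}\,|v|_k|h|_k\quad\text{for all }v,h .$$
For $k$-sparse vectors, this follows from the sub-Gaussian covariance bound and a union bound over supports. A general $v$ splits into blocks of $k$ coordinates, in decreasing order of magnitude, whose Euclidean norms sum to at most $|v|_k$.

**(P3)** If $\|v^T\xi\|_{\psi_2}\le\sigma\|v\|_2$ for all $v$, and $T\ni0$ is a fixed subset of the unit ball, then $\sup_{h\in T}|h^T\xi|\le C\sigma\{w(T)+\sqrt\ell\}$. This is the generic chaining tail bound combined with Talagrand's majorizing measure theorem (Vershynin 2018, Theorems 8.5.5 and 8.6.1).

The proofs of Theorems 1–3 and Proposition 1 use at most $Ce^{3\ell}$ events of this kind, together with one event of failure probability at most $2e^{-n}$. We work on their intersection, which has probability at least $1-1/n$. Bounds for folds 2 and 3 are applied conditionally on fold 1 and the simulations, so that $S_0$ is fixed.

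**Proof of Lemma 1.** The right side of (a) equals $\mathcal E(L(x'),x)+\mathcal E(L(x),x')$, so (a) follows from [Q]. Together with (5), it shows that $L$ is Lipschitz.

For (b), take $x,x'\in\mathcal X$ with $x_j=x_j'=0$, and put $b=\beta(L(x'))-\beta(L(x))$. Let $\mathbf e_j$ be the $j$th coordinate vector. Since $L$ does not depend on coordinate $j$, applying (a) to the pairs $(x\pm \mathbf e_j,\,x'\mp \mathbf e_j)$ gives
$$2|b_j|\le(\tilde x-\tilde x')^Tb\le C\|x-x'\|_2^2 .$$
A function on a convex set whose increments are bounded by a multiple of the squared distance is constant. This proves (b).

For (c), let $x'_j=x_j-\eta\operatorname{sign}\{\beta_j(\omega)-c_j\}$ for $j\notin\mathcal I$, and $x'_j=x_j$ otherwise. Then $x'\in\mathcal X$ and $L(x')=L(x)$. By (b), $0\le\mathcal E(\omega,x')=\mathcal E(\omega,x)-\eta t(\omega)$.

For (d), apply (a) to $U$ and $U^{(j)}$ and take expectations. The pair is exchangeable, and $U_j$ is centered and independent of $U^{(j)}$. Hence $2\gamma\theta_j^2\le-2E\{U_j\beta_j(L(U))\}$. □

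We record one consequence. Suppose $x,x'\in\mathcal X$ differ only in coordinate $j$, and $\delta=d(L(x),L(x'))\ge C\lambda$ with $C$ large. Lemma 1(a) gives $|\beta_j(L(x))-\beta_j(L(x'))|\ge\gamma\delta^2$. Passing to the net changes this difference by at most $C/n$. Therefore $e=(\omega_x,\omega_{x'})$ satisfies
$$d(\omega_x,\omega_{x'})\ge\delta/2,\qquad d_e\le2\delta,\qquad|g_{e,j}|\ge\gamma\delta/4. \tag{6}$$

The next lemma begins with the usual basic inequality for the lasso (Bickel et al. 2009).

**Lemma 3.** *Let $J\ni0$ be independent of the fold used in (1), with $|J|\le2s+1$. Let $h$ be a solution of (1) minus $g_e$, and let $\tau_e=\sum_{j\notin\mathcal I}|g_{e,j}|$. On the event above, the following hold for all $e$.*

*(a) If $n\ge C_4\bar s\ell$, then $\|h\|_1\le C(\sqrt{\bar s}\|h\|_2+\tau_e)$ and $\|h\|_2\le C(\sqrt{\bar s}\lambda+\sqrt{\lambda\tau_e}+\lambda\tau_e)$.*

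*(b) If $n\ge C_4(\bar s\ell)^{3/2}$, $\lambda^2|\mathcal I\setminus J|\le\varepsilon^2$ and $\tau_e\le C\varepsilon$, then $\|h\|_\infty\le C\varepsilon$.*

**Proof.** Put $\xi=E_a\{\tilde X(Z_e-\tilde X^Tg_e)\}$. It has mean zero, so $\|\xi\|_\infty\le\lambda$ by (P1). The optimality condition is
$$\hat\Gamma h=\xi-2\lambda y, \tag{7}$$
where $y_J=0$ and, for $j\notin J$, $y_j$ is a subgradient of the absolute value at $g_{e,j}+h_j$. For $j\notin J$ we have both $h_jy_j\ge-|h_j|$ and $h_jy_j\ge|h_j|-2|g_{e,j}|$. Consequently
$$h^Ty\ge\|h_{J^c}\|_1-2\|h_{\mathcal I\setminus J}\|_1-2\tau_e. \tag{8}$$

(a) Multiplying (7) by $h$ and using (8) gives
$$h^T\hat\Gamma h+\lambda\|h\|_1\le4\lambda\|h_{J\cup\mathcal I}\|_1+4\lambda\tau_e\le C\lambda(\sqrt{\bar s}\|h\|_2+\tau_e).$$
This proves the first bound. By (P2) with $k=\lfloor cn/\ell\rfloor$, we have $h^T\hat\Gamma h\ge\frac\kappa2\|h\|_2^2-C\lambda^2\|h\|_1^2$. Therefore
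$$\|h\|_2^2\le C\big(\lambda\sqrt{\bar s}\|h\|_2+\lambda\tau_e+\lambda^2\bar s\|h\|_2^2+\lambda^2\tau_e^2\big).$$
Since $\lambda^2\bar s$ is small, the second bound follows.

(b) The choices of $C_2$ and $C_4$ ensure that $\lambda\le\varepsilon$, that $\bar s\lambda^2\le\varepsilon$, and that $\rho=\sqrt{\bar s}\lambda+\varepsilon$ is as small as needed. Part (a) gives $|h|_{\bar s}\le C\rho$. Since $\sqrt{\bar s}\lambda\rho\le2\varepsilon$ and $\|v_J\|_1\le C\sqrt{\bar s}\|v\|_2$, (P2) with $k=\bar s$ yields
$$|v^T(\hat\Gamma-\Gamma)h|\le C\varepsilon\|v\|_2+\lambda\|v_{J^c}\|_1\quad\text{for all }v. \tag{9}$$

For $j\notin J$, put $v_j=\mathbf e_j-\Gamma_{JJ}^{-1}\Gamma_{Jj}$, where vectors indexed by $J$ are padded with zeros. These vectors have bounded norm, so $|v_j^T\xi|\le\lambda$ by (P1). Let $v=\sum_{j\notin J}h_jv_j$. Then $v_{J^c}=h_{J^c}$, $(\Gamma v)_J=0$ and $\|v\|_2\le C\|h_{J^c}\|_2$. In particular, $v^T\Gamma h=v^T\Gamma v\ge\kappa\|h_{J^c}\|_2^2$ and $v^Ty=h^Ty$.

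Multiplying (7) by $v$ and using (8) and (9) gives
$$\kappa\|h_{J^c}\|_2^2\le4\lambda\|h_{\mathcal I\setminus J}\|_1+4\lambda\tau_e+C\varepsilon\|h_{J^c}\|_2\le C\varepsilon\|h_{J^c}\|_2+C\varepsilon^2 .$$
Hence $\|h_{J^c}\|_2\le C\varepsilon$.

For $j\in J$, take instead $v=\Gamma_{JJ}^{-1}\mathbf e_j$. Then $v^T\Gamma h=h_j+v_J^T\Gamma_{JJ^c}h_{J^c}$, while $|v^T\hat\Gamma h|=|v^T\xi|\le\lambda$ by (7) and (P1). Now (9) gives $|h_j|\le C\varepsilon$. □

**Proof of Theorem 1.** Put $R=K\sqrt{12\ell}$. We use Lemma 3(a), the inequality $CR\sqrt{\lambda\tau_e}\le\eta\tau_e/4+C'R^2\lambda$, and the smallness of $R\lambda$. They give
$$R\|\hat g_e-g_e\|_2\le C\Delta+\eta\tau_e/2,\qquad\text{where}\quad\tau_e\le\{t(\omega)+t(\omega')\}/d_e. \tag{10}$$

Call $x\in[-r_1,r_1]^p$ *regular* if $|\tilde x^T(\hat g_e-g_e)|\le R\|\hat g_e-g_e\|_2$ for all $e$. Given the data, $V$ fails to be regular with probability at most $2N^2e^{-12\ell}\le2e^{-10\ell}$.

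Let $x$ be regular. Since $\tilde x^Tg_e=\{\mathcal E(\omega,x)-\mathcal E(\omega',x)\}/d_e$, Lemma 1(c) and (10) imply
$$\frac{\mathcal E(\omega,x)-3\mathcal E(\omega',x)}{2d_e}-C\Delta\ \le\ \tilde x^T\hat g_e\ \le\ \frac{3\mathcal E(\omega,x)-\mathcal E(\omega',x)}{2d_e}+C\Delta .$$
By (5) and $d_e\ge\lambda$, the upper bound gives $\max_{\omega'}\tilde x^T\hat g_{(\omega_x,\omega')}\le C\Delta$. The same then holds with $\hat L(x)$ in place of $\omega_x$.

Apply the lower bound to $e=(\hat L(x),\omega_x)$, and write $\hat{\mathcal E}=\mathcal E(\hat L(x),x)$. By [Q] and (5),
$$\hat{\mathcal E}\le3\lambda^2+C\Delta\{(\hat{\mathcal E}/\gamma)^{1/2}+2\lambda\}.$$
Hence
$$\mathcal E(\hat L(x),x)\le C\Delta^2\quad\text{for regular }x. \tag{11}$$
Always $\mathcal E\le C\sqrt p$, by (5). Thus $E_V\,\mathcal E(\hat L(V),V)\le C\Delta^2$, and [Q] completes the proof. □

**Proof of Theorem 2.** There are at most $p+1$ rounds. By sub-Gaussian tail bounds, applied conditionally on the past, we may assume that every simulated $V$ and $V^0$ is regular and that
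$$|(\tilde V-\tilde V^0)^Tg_e|\le R\,\|(g_{e,j})_{j\notin S}\|_2\quad\text{for all }e .$$

Fix one copy. Write $\omega=\hat L(V)$, $\omega^0=\hat L(V^0)$, $e=(\omega^0,\omega)$ and $b=(d_eg_{e,j})_{j\notin S}$. Define
$$\Xi=(\tilde V-\tilde V^0)^T\{\beta(\omega^0)-\beta(\omega)\}=\mathcal E(\omega^0,V)-\mathcal E(\omega,V)+\mathcal E(\omega,V^0)-\mathcal E(\omega^0,V^0).$$
Then $\Xi\le R\|b\|_2$. By (11), $\mathcal E(\omega^0,V)\le\Xi+C\Delta^2$, so [Q] gives $d_e^2\le C(R\|b\|_2+\Delta^2)$. Also $t(\omega)+t(\omega^0)\le C\Delta^2$ by Lemma 1(c). Thus (10) yields
$$\|\hat b-b\|_2\le C\Delta(\|b\|_2/R)^{1/2}+C\Delta^2/R .$$
The definition of $H$ gives $\|\hat b\|_2\le H\sqrt{1+\log p}\le RH$. Combining the last two bounds, we obtain $\|b\|_2\le CR(H+\Delta^2)$. It follows that
$$\Xi\le CR^2(H+\Delta^2),\qquad\Big(\sum_{j\notin S\cup\mathcal I}\hat b_j^2\Big)^{1/2}\le C(\Delta^2+\Delta\sqrt H). \tag{12}$$

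*Size of $S$.* Choose $C_1$ so that the second bound in (12) is at most $H/2$ whenever $H\ge C_1\Delta^2$. Each of the $k$ entries added in a round has magnitude at least $H/\sqrt k$. Hence at most $k/4$ of them lie outside $\mathcal I$, and $|S|\le\frac43|\mathcal I|$.

*Omitted effects.* Fix a round, and take expectations over a fresh $U$. The vector $V-V^0$ is centered and independent of $V^0$, so the term of $\Xi$ involving $\beta(\omega^0)$ has mean zero. Therefore
$$E\,\Xi=E\{M(\omega,V^0)-M(\omega,V)\}\ge E\varphi(V^0)-E\varphi(V)-C\Delta^2 .$$
Jensen's inequality gives $E\varphi(V^0)\ge E\varphi(U)$. Moreover,
$$\varphi(V)\le M(L(U),V)=\varphi(U)+(r_1/r-1)\sum_{j\notin S}U_j\beta_j(L(U)).$$
By Lemma 1(d),
$$E\,\Xi\ge\gamma(r_1/r-1)\sum_{j\notin S}\theta_j^2-C\Delta^2. \tag{13}$$

In the last round, (12) shows that every copy has $\Xi\le\chi:=CR^2(C_1+1)\Delta^2$. In any round with $P(\Xi>\chi)\ge1/(np)$, this happens with conditional probability at most $e^{-np}$. Outside an event of probability $(p+1)e^{-np}\le2e^{-n}$, the last round therefore has $P(\Xi>\chi)<1/(np)$. Since $|\Xi|\le C\sqrt p$, it follows that $E\,\Xi\le\chi+C/n\le C\ell\Delta^2$. Now apply (13). □

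**Proof of Lemma 2.** For a unit vector $v$ and $a>0$, Jensen's inequality gives
$$e^{av^Tx^*}\le e^\ell\, Ee^{av^TU}\le e^{\ell+a^2/2}.$$
Taking $a=\sqrt{2\ell}$ proves the bound on $x^*$.

Membership in $\mathcal K_\omega$ does not depend on the coordinates outside $\mathcal I$. Hence, for $h\in\mathcal H$ and $x\in\mathcal K_\omega$,
$$h_0+h_{\mathcal I}^Tx_{\mathcal I}+r\sum_{j\notin\mathcal I}|h_j|\le0 .$$
Averaging over the cell proves the second claim.

Let $T=\{h\in\mathcal H:\|h\|_2\le1\}$ and $f(x)=\sup_{h\in T}\tilde x^Th$. The function $f$ is $1$-Lipschitz and vanishes on $\mathcal K_\omega$. Since $U$ is a Lipschitz image of a standard normal vector, Gaussian concentration gives
$$e^{-\ell}\le P\{f(U)=0\}\le2\exp[-c\{Ef(U)\}^2].$$
Thus $Ef(U)\le C\sqrt\ell$.

Let $\sigma_j$ be independent random signs. The function $\psi(a)=E\sup_{h\in T}\sum_{j\ge1}\sigma_ja_jh_j$ is convex, positively homogeneous and even in each coordinate. It is therefore nondecreasing in each $|a_j|$. By Jensen's inequality,
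$$(r/2)\psi(\mathbf 1)\le E\psi(|U_1|,\dots,|U_p|)\le Ef(U)+1 .$$
Finally, $w(T)\le1+\psi(\mathbf 1)\,E\max_{j\ge1}|G_j|\le C\ell$. □

**Proof of Proposition 1.** Put $k_0=(\bar s\ell)^{1/2}$. By Theorem 2 and (3), with $C_2$ large and $C_4\ge C_2$,
$$|\mathcal I\setminus S|\le\frac{C\bar s\ell^3}{n\varepsilon^2}\le k_0,\qquad\ell\le k_0,\qquad|S_0|^{1/2}\le2k_0,\qquad\frac{\varepsilon}{\sqrt\ell}=\frac{\sqrt{C_2k_0}\,\lambda}{C_0}. \tag{14}$$
We may also assume $\lambda r_1/r\le\varepsilon\le1$.

Fix $\omega\in\mathcal N$. For $z=(u,b_0,b^+,b^-)$, write
$$g_u=\sum_{\omega'}u_{\omega'}g_{(\omega,\omega')},\qquad h(z)=g_u-(b_0,b^+-b^-).$$
Let $A=E(\tilde X\zeta^T)$, and let $B$ consist of its rows in $S_0$. Then $Az=\Gamma h(z)$.

*Retained points have small $t(\omega)$.* Suppose that
$$\min_{x\in[-r_1,r_1]^p}\ \max_{\omega'}\ \tilde x^Tg_{(\omega,\omega')}\ge\varepsilon. \tag{15}$$
By the minimax theorem, there is a nonrandom probability vector $u$ with $g_{u,0}-r_1\sum_{j\ge1}|g_{u,j}|\ge\varepsilon$. Take $b_0=g_{u,0}$, and let $b^\pm$ be the positive and negative parts of the remaining coordinates of $g_u$. Then $z\ge0$, $\mathbf 1^Tz\ge1$ and $Az=0$.

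The residual $z^T\zeta$ has bounded sub-Gaussian norm. Hence (P1) gives $\|A_1z\|_\infty\le\lambda$ and $\|B_3z\|_2\le|S_0|^{1/2}\lambda$. Applied conditionally on fold 3, it also gives $|(B_2z)^TB_3z|\le\lambda\|B_3z\|_2$. So $W=zz^T/(\mathbf 1^Tz)^2$ satisfies (2), and $\omega$ is discarded.

A retained point therefore violates (15) at some $x$. Taking $\omega'=\omega_x$ gives
$$\mathcal E(\omega,x)\le\lambda^2+\varepsilon\big[\{\mathcal E(\omega,x)/\gamma\}^{1/2}+2\lambda\big].$$
Thus $\mathcal E(\omega,x)\le C\varepsilon^2$, and Lemma 1(c) gives $t(\omega)\le C\varepsilon^2$.

*For a heavy point, every certificate has a large residual.* Let $\omega$ be heavy, $z\in\mathcal C$ and $h=h(z)$. For $x\in\mathcal K_\omega$, (5) gives $\tilde x^Tg_{(\omega,\omega')}\le\lambda$ for all $\omega'$. Therefore
$$\tilde x^Th\le\lambda\mathbf 1^Tu-b_0+r\mathbf 1^T(b^++b^-)\le\lambda\mathbf 1^Tu-b_0+\frac r{r_1}(b_0-\varepsilon\mathbf 1^Tu)\le-\Big(1-\frac r{r_1}\Big)b_0 .$$
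In particular, $h\in\mathcal H$. Averaging over the cell and using Lemma 2 gives $b_0\le C\sqrt\ell\|h\|_2$. The first inequality in $\mathcal C$ gives $\mathbf 1^Tz\le4b_0/\varepsilon$. By (14),
$$\|h\|_2\ge c\sqrt{C_2k_0}\,\lambda\,\mathbf 1^Tz. \tag{16}$$

By (P1), all entries of $A_1-A$ are at most $\lambda$ in magnitude. Hence $\|\Gamma h\|_\infty\le2\lambda\mathbf 1^Tz$. Lemma 2 and (14) give $\sum_{j\notin S}|h_j|\le C\sqrt{k_0}\|h\|_2$. Splitting $h^T\Gamma h$ over $S_0$ and its complement, we get
$$\kappa\|h\|_2^2\le\|h\|_2\|Bz\|_2+C\sqrt{k_0}\,\lambda\,(\mathbf 1^Tz)\|h\|_2 .$$
For $C_2$ large, (16) now implies
$$\|Bz\|_2\ge\tfrac\kappa2\|h\|_2\ge c\sqrt{C_2k_0}\,\lambda\,\mathbf 1^Tz\qquad(z\in\mathcal C). \tag{17}$$

*The noise is small uniformly over certificates.* For $a=2,3$, let $\xi_{a,i}$ be the $i$th column of $B_a-B$. Since $\zeta_i$ is bounded, the vector $\Gamma_{\cdot S_0}\xi_{a,i}$ is sub-Gaussian with constant $C/\sqrt n$. The cone $\mathcal H$ is nonrandom. By (P3), Lemma 2, (14) and (17),
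$$|\xi_{a,i}^TBz|=|(\Gamma_{\cdot S_0}\xi_{a,i})^Th(z)|\le\frac{C\ell}{\sqrt n}\|h(z)\|_2\le C\sqrt{k_0}\,\lambda\|Bz\|_2\qquad(z\in\mathcal C). \tag{18}$$
Applying (P1) to fold 3, and then conditionally to fold 2, gives
$$|\xi_{2,i}^T\xi_{3,i'}|\le|S_0|^{1/2}\lambda^2\le2k_0\lambda^2\qquad\text{for all }i,i'. \tag{19}$$

*Heavy points are retained.* Let $W$ satisfy the first three requirements of (2), with columns $W_i\in\mathcal C$. Its entries are nonnegative and sum to one. Put $\Lambda=\sum_i\|BW_i\|_2$. By (17), $\Lambda\ge c\sqrt{C_2k_0}\,\lambda$.

Let $O$ be the matrix with columns $BW_i/\|BW_i\|_2$, using a zero column when $BW_i=0$. The entries of $O^TO$ are at most one, so $\operatorname{tr}(OWO^T)\le1$. Since $W\succeq0$, the Cauchy–Schwarz inequality gives
$$\Lambda^2=\{\operatorname{tr}(BWO^T)\}^2\le\operatorname{tr}(BWB^T).$$
Using (18) and (19),
$$\begin{aligned}\operatorname{tr}(B_2WB_3^T)&=\operatorname{tr}(BWB^T)+\sum_i(\xi_{2,i}+\xi_{3,i})^TBW_i+\sum_{i,i'}W_{ii'}\,\xi_{2,i}^T\xi_{3,i'}\\&\ge\Lambda^2-C\sqrt{k_0}\,\lambda\Lambda-2k_0\lambda^2 .\end{aligned}$$
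For $C_2$ large, this exceeds $2k_0\lambda^2\ge|S_0|^{1/2}\lambda^2$. Hence (2) is infeasible and $\omega\in\hat\Omega$. □

**Proof of Theorem 3.** Let $e=(\omega,\omega')\in\hat\Omega^2$ with $d(\omega,\omega')\ge\varepsilon$. Proposition 1 gives $\tau_e\le C\varepsilon$, and (14) gives $\lambda^2|\mathcal I\setminus S|\le\varepsilon^2$. Lemma 3 holds simultaneously for all pairs of net points, so the dependence of $\hat\Omega$ on fold 2 is harmless. Part (b) of that lemma yields
$$\|\check g_e-g_e\|_\infty\le C\varepsilon .$$
For $j\notin\mathcal I$ we have $|g_{e,j}|\le\tau_e$, so $|\check g_{e,j}|\le C\varepsilon$. With $C_3$ large, no unimportant predictor is selected.

Now let $j\in\mathcal I$. The cells of the points that are not heavy have total probability at most $Ne^{-\ell}\le1/n$. The event that $U$ or $U^{(j)}$ falls in such a cell contributes at most $2D^2/n\le\theta_j^2/2$ to $\theta_j^2$. Hence there are $x,x'$, differing only in coordinate $j$, such that $\omega_x$ and $\omega_{x'}$ are heavy and $d(L(x),L(x'))\ge\theta_j/2$.

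Both net points belong to $\hat\Omega$. By (6), their distance is at least $\theta_j/4$, and their pair $e$ has $|g_{e,j}|\ge\gamma\theta_j/8$. Since $\theta_j\ge(C_4/C_2)^{1/2}\varepsilon$, predictor $j$ is selected when $C_4$ is large. □

**Proof of Theorem 4.** In this proof, constants depend only on $r$.

*Geometry.* Use longitude and latitude as coordinates, and consider the five points
$$o=(0,0),\qquad a_\pm=(\pm\tfrac14,0),\qquad b_\pm=(0,\pm\tfrac14).$$
For a signed measure $\nu$ on these points, put $G_\nu(\omega)=\int d^2(y,\omega)\,\nu(dy)$.

At distance $\delta$ from $y$, the Hessian of $d^2(y,\cdot)$ has eigenvalues $2$ and $2\delta\cot\delta$. If $\nu$ is a probability measure, the Hessian of $G_\nu$ is therefore at least $1/2$ on the geodesically convex ball of radius one about $o$. Outside the interior of that ball, $G_\nu\ge9/16$, whereas $G_\nu(o)\le1/16$. So $G_\nu$ has a unique minimizer $\omega_\nu$, which is its only critical point in the ball, and
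$$G_\nu(\omega)-G_\nu(\omega_\nu)\ge d^2(\omega,\omega_\nu)/20\qquad(\omega\in\mathcal S^2). \tag{20}$$

Let $\nu_0$ be uniform on the five points. With $\delta_y$ denoting a point mass, put
$$\chi_1=\delta_{a_+}-\delta_{a_-},\qquad\chi_2=\delta_{b_+}-\delta_{b_-},\qquad\chi_3=\delta_{a_+}+\delta_{a_-}-2\delta_o .$$
Let $\nu(v,w,u)=\nu_0+v\chi_1+w\chi_2+u\chi_3$, and let $\Psi(v,w,u)=(\Psi_1,\Psi_2)$ be its Fréchet mean. By the implicit function theorem, $\Psi$ is smooth near the origin.

Near $o$, the function $G_{\chi_3}$ is constant along the equator and invariant under reflection in it. Its gradient therefore vanishes on the equator. By the same symmetry, $\Psi(v,0,u)$ lies on the equator, and so it does not depend on $u$.

At $o$, the gradients of $G_{\chi_1}$ and $G_{\chi_2}$ are $(-1,0)$ and $(0,-1)$. The Hessian of $G_{\nu_0}$ there is $h_0\mathbf I$ with $h_0>0$. The Hessian of $G_{\chi_3}$ is $\operatorname{diag}(0,h_1)$ with $h_1=\cot(1/4)-4\ne0$. This is where curvature enters. It follows that
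$$\partial_v\Psi_1(0,0,0)=1/h_0,\qquad\partial_w\Psi_2(0,0,u)=1/(h_0+h_1u).$$
In particular, $\partial_u\partial_w\Psi_2(0,0,0)\neq0$. On a small cube $[-c_0,c_0]^3$ we therefore have
$$\partial_v\Psi_1\ge c,\qquad|\partial_w\Psi_1|\le C,\qquad|\Psi_2(v,w,u)-\Psi_2(v,w,u')|\ge c|w||u-u'|. \tag{21}$$

For $\omega$ near $o$, choose $k_1(\omega),k_2(\omega)$ so that the signed measure
$$\chi(\omega)=\chi_3+k_1(\omega)\chi_1+k_2(\omega)\chi_2$$
satisfies $(\nabla G_{\chi(\omega)})(\omega)=0$. The functions $k_1,k_2$ are smooth and vanish on the equator.

*The design.* Put $\iota=0$ in case (i) and $\iota=1$ in case (ii). Let $q(x)=1$ if $|x_1-x_2|\ge1-|x_1+x_2|/2$, and $q(x)=-1$ otherwise. Under the uniform law, $q$ is a symmetric sign independent of $x_1+x_2$. It is also invariant under exchanging $x_1$ and $x_2$.

Let $X$ have density $1+\iota q(x)x_s/2$ with respect to the uniform law on $\mathcal X$. Then $EX=0$ and $\Sigma=\mathbf I/3$. The density is at most $3/2$, so [X] holds.

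Let $\mathcal G$ be generated by $X_1+X_2,X_3,\dots,X_p$. When $\iota=1$, we have $E(2q-X_s\mid\mathcal G)=0$. By exchange symmetry, also $E\{(X_1-X_2)(2q-X_s)\mid\mathcal G\}=0$. In both cases, then,
$$\iota\,E\{\tilde X(2q-X_s)f\}=0\quad\text{for every bounded }\mathcal G\text{-measurable }f. \tag{22}$$

*The responses.* Put $b^2=c_1/(n\sqrt s)$ and $a=C_*b\sqrt s$. Here $C_*$ is a large constant, and $c_1$ is then chosen small. For $\sigma=0$ or $\sigma\in\{-1,1\}^{\{3,\dots,s-1\}}$, define
$$v(x)=a\sum_{j=1}^{s-1}x_j,\qquad w_\sigma(x)=b\sum_{j=3}^{s-1}\sigma_jx_j,\qquad\Psi_\sigma(x)=\Psi(v(x),w_\sigma(x),u_0x_s),$$
where $u_0>0$ is a small constant. Under $P_\sigma$, let the conditional law of $Y$ given $X=x$ be
$$\nu(v(x),w_\sigma(x),u_0x_s)+\iota u_0\{2q(x)-x_s\}\,\chi(\Psi_\sigma(x)). \tag{23}$$
Since $n\ge s^{5/2}$, both $|v|$ and $|w_\sigma|$ are at most $C_*\sqrt{c_1}$. For small $c_1$ and $u_0$, the arguments of $\Psi$ lie in $[-c_0,c_0]^3$, and (23) gives mass at least $1/10$ to each of the five points.

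The first term of (23) is affine in $x$. Since $\Psi_\sigma(X)$ is $\mathcal G$-measurable, (22) shows that the second term contributes nothing to $\beta$. Hence
$$M(\cdot,x)=G_{\nu(v(x),w_\sigma(x),u_0x_s)}.$$
Thus $L=\Psi_\sigma$, and [Q] follows from (20). The second term of (23) also adds nothing to the gradient of the conditional Fréchet function at $\Psi_\sigma(x)$. Therefore $m_\oplus=L$.

*Important sets and effects.* For $C_*$ large, (21) shows that the longitude of $L$ has derivative at least $ca$ in each of $x_1,\dots,x_{s-1}$. So $\theta_j^2\ge ca^2$ for $j<s$.

Under $P_0$, the function $L$ does not depend on $x_s$, and $\mathcal I=\{1,\dots,s-1\}$. For $\sigma\ne0$, (21) gives $\theta_s^2\ge cEw_\sigma^2(U)\ge cb^2s$, and $\mathcal I=\{1,\dots,s\}$. All important predictors thus have $\theta_j^2\ge c\sqrt s/n$.

If $\iota=1$ and $\sigma=0$, then (23) reduces to $\nu_0+v(x)\chi_1+2u_0q(x)\chi_3$, which depends only on $x_1,\dots,x_{s-1}$. If $\sigma\neq0$, it depends only on $x_1,\dots,x_s$. So the conditional independence in (ii) holds. The set $\mathcal I$ is the smallest such set, because $m_\oplus$ is continuous and the design density is positive.

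*Indistinguishability.* We use the second moment method for mixtures, as in Ingster et al. (2010). Write $dP_\sigma/dP_0=1+F_\sigma$. For fixed $x$, the masses in (23) are smooth functions of $w_\sigma(x)$ with uniformly bounded first and second derivatives. Hence
$$F_\sigma(x,y)=w_\sigma(x)f(x,y)+O(w_\sigma^2(x)),$$
where $f$ is bounded and does not depend on $\sigma$. Since $E|w_\sigma(X)|^3\le C(b^2s)^{3/2}$ and $w_\sigma$ is bounded,
$$E_0(F_\sigma F_{\sigma'})\le b^2\sigma^TQ\sigma'+C(b^2s)^{3/2}.$$
Here $Q=\{E_0(f^2X_jX_k)\}_{3\le j,k\le s-1}$ has bounded operator norm.

Let $\bar P$ be the average of $P_\sigma^{\otimes3n}$ over all sign vectors. For independent uniform sign vectors $\sigma,\sigma'$,
$$1+\chi^2(\bar P,P_0^{\otimes3n})=E_{\sigma,\sigma'}\{1+E_0(F_\sigma F_{\sigma'})\}^{3n}\le\exp\{Cn^2b^4s+Cn(b^2s)^{3/2}\}.$$
The last step uses $E_\sigma e^{\sigma^Ty}\le e^{\|y\|_2^2/2}$ and $\|Q\sigma'\|_2^2\le Cs$. The exponent is at most $C(c_1^2+c_1^{3/2})$.

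For $c_1$ small, the total variation distance between $\bar P$ and $P_0^{\otimes3n}$ is at most $1/4$. The test that rejects when $s\in\hat{\mathcal I}$ then has error probabilities summing to at least $3/4$. So the selector errs with probability at least $3/8$ under some $P_\sigma$. □

**Proof of Proposition 2.** For $j\ge1$, we have $\beta_j(\omega)=E[\{\Sigma^{-1}(X-\mu)\}_jd^2(Y,\omega)]$. For $j\notin\mathcal I$, conditioning on $X_{\mathcal I}$ shows that this vanishes, so $g_{e,j}=0$ for every $e$. For $j\in\mathcal I$, (6) provides a pair with $|g_{e,j}|\ge\gamma\theta_j/4>2\lambda$. By (P1) and a union bound, $\|\Gamma^{-1}E_1(\tilde XZ_e)-g_e\|_\infty\le\lambda$ for all $e$, with probability at least $1-1/n$. □
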